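# Exact Distributed Time-Varying Resource Allocation With Continuous Piecewise Smooth Control: Hessian-Sized Messages Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article determines how much communication is needed to track the solution of a time-varying resource allocation problem exactly without discontinuous control. We consider $N$ high-order integrator agents with $d$-dimensional decisions, and finite-dimensional time-invariant protocols that are continuous, piecewise smooth, and keep their states bounded. First, suppose that such a protocol has vanishing error for all quadratic costs whose coefficients vary freely within a small range. We prove that it must send at least $d(d+5)/2$ real signals across every cut of the network, and at least $Nd+(N-1)d(d+1)/2$ in total. A known signum algorithm needs only $Nd$. Second, we construct a smooth algorithm that attains the cut bound on every link of a tree, and the total bound whenever one agent is heard by all others. On any strongly connected digraph, it converges exponentially from every initial state for nonquadratic strongly convex costs whose derivatives are locally bounded uniformly in time. It requires two spanning trees and a number of derivatives of the local data that grows linearly with the diameter. This growth is proved necessary for protocols of the above kind that do not relay signals instantaneously.**

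***Index Terms*—Communication complexity, continuous-time optimization, distributed time-varying resource allocation, fundamental limitations, high-order systems.**

## I. Introduction

In time-varying resource allocation, a group of agents must meet a changing demand at the least total cost, while each agent knows only its own changing cost function. Economic dispatch and cooperative transportation are typical applications. The optimum is a trajectory, and the goal is to track it with an error that tends to zero.

Existing distributed methods follow three main routes. Algorithms with fixed continuous feedback typically guarantee a bounded error [5], [6], [8]. Internal-model designs remove the error when a model of the time variation is available [9], [10]. Without such a model, exact tracking has been obtained through signum terms [1]–[4], higher order sliding modes [7], or boundary layers that shrink to a discontinuity [4].

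Nonidentical Hessians add a second difficulty. The algorithms in [3] and [4, Sec. III-C] estimate an average of the Hessians or their inverses over the network. Ding, Ren, and Meng [1] observed that transmitting whole matrices is too costly. They showed that, for quadratic costs, a signum coupling of vectors suffices, even for high-order agents. Nonquadratic costs were examined there only in simulation. One would like to keep the short messages of [1], remove the discontinuity that causes chattering, and allow general costs.

This article shows that the first two goals are incompatible, and that the last two can be met together at the least possible communication cost on trees. Call a protocol *regular* if it is finite-dimensional, time-invariant, continuous, and piecewise smooth.

1. A regular protocol that tracks exactly with bounded states needs $d(d+5)/2$ real signals across every cut and $Nd+(N-1)d(d+1)/2$ in total (Theorem 1). The excess over the $Nd$ signals needed in [1] is $N-1$ symmetric matrices. The bound holds for quadratic costs with arbitrarily small, slow, unmodeled variations. It allows any finite amount of memory and any number of measured derivatives.
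2. A smooth algorithm tracks the optimum exponentially for sufficiently differentiable strongly convex costs with time-uniform local derivative bounds, on any strongly connected digraph (Theorem 2). It needs no initialization and no knowledge of those bounds. It does need spanning trees and high-order derivatives of the local data. Its signal count is optimal on every link of a tree, and its total is within $(N-2)d$ of optimal on every graph (Corollary 1).
3. Without instantaneous relaying, a regular protocol that tracks exactly with bounded states must measure at least $n+\Delta-1$ time derivatives, where $n$ is the order of the agents and $\Delta$ is the diameter (Proposition 1).

*Comparison With Related Works:* Lower bounds on the dimension of messages go back to the theory of allocation mechanisms [11], [12]. There a static optimum only has to be verified, and prices and quantities suffice. Saari and Simon [13] showed that price adjustment rules that converge in general exchange economies need much of the Jacobian of excess demand. That obstruction is absent for static strongly convex problems, where gradient dynamics converge.

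The closest lower bound is that of Luo and Tsitsiklis [15], who built on [14]. They proved that computing an entry of $(A+B)^{-1}$ takes $\Omega(d^2)$ messages in a restricted class of terminating protocols. This does not apply to a dynamical protocol, which runs forever, transmits a continuum of values on each signal, remembers its past, and only has to be correct in the limit. We extract an exactly tracking invariant manifold from asymptotic tracking, and then use zero dynamics and Rosenlicht's theorem on units [16]. We are not aware of an earlier lower bound of this kind for distributed tracking, or of an earlier smooth time-invariant algorithm with bounded states that is exact for the present class of costs and graphs.

## II. Preliminaries

### A. Notation

The Euclidean and induced norms are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Smooth means $C^\infty$. The Lie derivative along a vector field $\Phi$ is $L_\Phi$. The dimension of the space of symmetric $d\times d$ matrices is
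$$\bar d=d(d+1)/2 .$$

### B. Regular Maps and Separable Functions

*Definition 1:* A map on an open subset of a Euclidean space is *regular* if it is continuous and its domain is a countable union of compact sets, on each of which it agrees with a smooth map defined on the whole space.

This is the meaning of "continuous and piecewise smooth" throughout. Smooth maps, saturations, norms, maxima, and the powers $|x|^a\operatorname{sgn}(x)$ with $a>0$ are regular, and so are their compositions. No Lipschitz condition is imposed.

*Lemma 1 (Rosenlicht [16]):* Let $\mathcal R_1,\mathcal R_2$ be finitely generated $\mathbb C$-algebras that are integral domains. Every unit of $\mathcal R_1\otimes_{\mathbb C}\mathcal R_2$ has the form $a\otimes b$. Equivalently, a nowhere vanishing polynomial function on a product of two irreducible affine varieties is a product of functions on the factors.

*Lemma 2:* Let $D(s,t)>0$ near the origin of $\mathbb R^2$. If both $D$ and $1/D$ are finite sums of products $a(s)b(t)$ of smooth functions, then $\partial_s\partial_t\log D(0,0)=0$.

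*Proof:* The Taylor series of the finitely many factors generate integral domains $\mathcal R_1\subset\mathbb C[[s]]$ and $\mathcal R_2\subset\mathbb C[[t]]$. Multiplication embeds $\mathcal R_1\otimes\mathcal R_2$ in $\mathbb C[[s,t]]$. Indeed, if $\sum_l a_lb_l=0$ with linearly independent $a_l$, comparing powers of $t$ gives $b_l=0$. The Taylor series of $D$ is therefore a unit of $\mathcal R_1\otimes\mathcal R_2$, and it factors by Lemma 1. Hence $D\,\partial_s\partial_tD=\partial_sD\,\partial_tD$ at the origin. ∎

### C. Graph Theory

The agents form a digraph $\mathcal G$ with node set $\mathcal V=\{1,\dots,N\}$, $N\ge2$. An edge from $j$ to $i$ allows $j$ to send to $i$. The diameter $\Delta$ is the largest directed distance between two nodes.

*Assumption 1:* The digraph $\mathcal G$ is strongly connected.

## III. Problem Statement

As in [1], the agents obey
$$q_i^{(n)}=u_i,\qquad q_i\in\mathbb R^d, \tag{1}$$
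with $n\ge1$, and must track
$$q^\star(t)=\arg\min_q\Big\{\sum_i f_i(q_i,t)\ :\ \sum_iq_i=\sum_ic_i(t)\Big\}. \tag{2}$$
Only agent $i$ has access to $f_i$ and $c_i$. Fix an integer $r\ge1$.

*Assumption 2:* There is $\underline m>0$ such that $\nabla^2f_i(q,t)\succeq\underline mI_d$ for all $i,q,t$.

*Assumption 3:* The functions $\nabla f_i$ and $c_i$ are $C^r$ in $(q,t)$. Their partial derivatives of orders $0,\dots,r$ are bounded for $q$ in any bounded set, uniformly in $t\ge0$.

Let $\mathcal F_r$ be the class of instances that satisfy Assumptions 2 and 3. Their optimum is characterized by a price $p^\star(t)$ with
$$\nabla f_i(q_i^\star,t)=p^\star\quad\forall i,\qquad \sum_i(q_i^\star-c_i)=0. \tag{3}$$

The lower bounds use a much smaller class. For $0<\varepsilon<1$, let $\mathcal Q_{r,\varepsilon}\subset\mathcal F_r$ consist of the instances
$$f_i=\tfrac12q^\top H_i(t)q+g_i(t)^\top q,\qquad c_i=0,$$
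in which $H_i$ is symmetric, and $H_i-I_d$ and $g_i$ are $C^r$ with all derivatives of orders $0,\dots,r$ bounded by $\varepsilon$.

Agent $i$ measures the vector $w_i$ of all partial derivatives of $\nabla f_i$ and $c_i$ at $(q_i,t)$ of orders $0,\dots,r$. Its finite-dimensional state $x_i$ contains $q_i,\dots,q_i^{(n-1)}$ and any controller states.

*Definition 2:* A *protocol* has finitely many scalar signals $m_1,m_2,\dots$. Signal $m_j$ has one sender $i(j)$ and is heard by some out-neighbors of that sender. The closed loop is
$$m_j=h_j\big(x_{i(j)},w_{i(j)},\text{signals of index below }j\text{ heard by }i(j)\big), \tag{4}$$
$$\dot x_i=F_i\big(x_i,w_i,\text{signals heard by }i\big), \tag{5}$$
where (5) contains (1). The maps are defined whenever the measured Hessian is positive definite. The protocol is

- *regular* if all $h_j$ and $F_i$ are regular;
- *one-hop* if no $h_j$ depends on other signals;
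- *exact* on a class if there is an initial state from which, for every instance in the class, every maximal solution is bounded and satisfies $q(t)-q^\star(t)\to0$.

*Remark 1:* A signal is counted once, however many agents hear it. Virtual systems, bounded adaptive gains, internal oscillators, agent identities, and knowledge of the graph are all permitted. The signum law [1, Eq. (65)] uses only one vector in $\mathbb R^d$ from each neighbor, a fixed combination of its gradient and the derivatives of that gradient. It is thus a one-hop protocol with $Nd$ signals, but it is not regular.

## IV. Exact Tracking With Regular Protocols

We first prove the lower bound and then design the algorithm. After comparing the two, we carry both over to optimal consensus.

### A. Lower Bound on the Number of Signals

Throughout this subsection, fix a regular protocol that is exact on $\mathcal Q_{r,\varepsilon}$, and a partition of $\mathcal V$ into $K\ge2$ nonempty groups $\mathcal V_1,\dots,\mathcal V_K$. A signal is *crossing* if it is heard outside its sender's group. Let $J$ be the number of crossing signals.

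*1) Test Instances:* Select one agent $i_\kappa$ in each group, and give every other agent $H_i=I_d$ and $g_i=0$. Describe the data of group $\kappa$ by $\theta_\kappa=(A_\kappa,\alpha_\kappa)\in\mathbb R^{\bar d+d}$, where
$$A_\kappa=H_{i_\kappa}^{-1}+(|\mathcal V_\kappa|-1)I_d,\qquad \alpha_\kappa=-H_{i_\kappa}^{-1}g_{i_\kappa}. \tag{6}$$
At price $p$, the group supplies $A_\kappa p+\alpha_\kappa$. Hence
$$p^\star=-S^{-1}\sum_\kappa\alpha_\kappa,\qquad S=\sum_\kappa A_\kappa. \tag{7}$$
Set $Q_\kappa=\sum_{i\in\mathcal V_\kappa}q_i$ and $\hat p_\kappa=A_\kappa^{-1}(Q_\kappa-\alpha_\kappa)$. Whenever $q=q^\star$,
$$\hat p_1=\dots=\hat p_K=p^\star,\qquad\sum_\kappa Q_\kappa=0. \tag{8}$$

Let $\bar\theta$ be the value of $\theta=(\theta_1,\dots,\theta_K)$ for $H_i=I_d$, $g_i=0$. Generate the data, starting from rest at $\bar\theta$, by
$$(\mathrm d/\mathrm dt+1)^{r+1}(\theta-\bar\theta)=v. \tag{9}$$
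Since (9) is stable, there is $\varepsilon'>0$ such that every measurable input with $\|v(t)\|\le\varepsilon'$ produces an instance in $\mathcal Q_{r,\varepsilon}$. Call these inputs *admissible*.

Let $X_\kappa$ collect the states of the agents in $\mathcal V_\kappa$ together with $\theta_\kappa,\dots,\theta_\kappa^{(r)}$. It ranges over the open set $\Omega_\kappa$ on which $H_{i_\kappa}\succ0$. The measurements of the group are smooth functions of $X_\kappa$. On $\Omega=\prod_\kappa\Omega_\kappa$, the closed loop reads
$$\dot X=\Phi(X)+Bv, \tag{10}$$
where $\Phi$ is continuous and the columns of $B$ are the coordinate directions of $\theta^{(r)}$. Note that $p^\star$ and $q^\star$ are smooth functions of $\theta$.

*2) Preliminary Lemmas:* The first lemma turns asymptotic tracking into an identity on a manifold.

*Lemma 3:* The maps in (4) and (5) can be replaced by smooth maps with the same arguments, leaving the integrator chains and (9) unchanged, so that the following holds. There is a nonempty embedded submanifold $M\subset\Omega$ on which $q=q^\star$, and to which the new $\Phi$ and all columns of $B$ are tangent.

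*Proof:* Let $\mathcal R(X)$ be the set of states reachable from $X$ along solutions of (10) with admissible inputs. Let $X^0$ be the initial state.

Some $X^1\in\mathcal R(X^0)$ has a bounded reachable set. Otherwise we could concatenate pieces of solutions, each lasting at least one time unit, into an unbounded solution. In the same way, given $X^l$, there is $X^{l+1}\in\mathcal R(X^l)$ such that $\|q-q^\star\|\le1/l$ on all of $\mathcal R(X^{l+1})$. Otherwise concatenation would give a solution whose error exceeds $1/l$ at arbitrarily late times. The nested intersection
$$Z=\bigcap_{l\ge1}\overline{\mathcal R(X^l)}$$
is a nonempty compact subset of $\Omega$ on which $q=q^\star$.

For each $X\in Z$ and each constant admissible $v$, some solution from $X$ remains in $Z$. To see this, take points $Y^l\in\mathcal R(X^l)$ with $Y^l\to X$. Solutions from $Y^l$ with input $v$ remain in $\mathcal R(X^l)$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a solution in $Z$.

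Each of the finitely many maps in (4) and (5) is evaluated at a continuous function of $X$. By Definition 1, $Z$ is therefore a countable union of closed sets, on each of which all these maps agree with fixed smooth maps. By Baire's theorem, one of these sets contains $Z\cap O\ne\emptyset$ for some open $O\subset\Omega$. Use the corresponding smooth maps as replacements. By induction on the signal index, the signals and $\Phi$ are unchanged on $Z\cap O$. Solutions of the smooth system are unique. Hence, for constant admissible $v$, its forward flow from $Z\cap O$ stays in $Z$ as long as it stays in $O$.

We finish with the argument of Krener [17]. Let $M$ be an embedded submanifold of largest dimension contained in $Z\cap O$. Suppose that $\Phi+Bv$ is not tangent to $M$ at some point, for a constant admissible $v$. Flowing a small piece of $M$ for small positive times then gives a submanifold of $Z\cap O$ of higher dimension, which is impossible. Thus $\Phi+Bv$ is tangent to $M$ for all $\|v\|\le\varepsilon'$, and the claim follows. ∎

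From now on, (10) denotes the smooth system. By tangency, it restricts to a control system on $M$ for inputs of any size. Eliminate the noncrossing signals by substitution, and number the others $m_1,\dots,m_J$ in their original order. With new smooth maps, the system takes the form
$$m_j=h_j(X_{\kappa(j)},m_1,\dots,m_{j-1}),\qquad \dot X_\kappa=F_\kappa(X_\kappa,m)+B_\kappa v_\kappa, \tag{11}$$
where $\kappa(j)$ is the sender's group. In particular, $m=m(X)$ is smooth.

The second lemma is a dynamical version of the rectangle property used in [11] and [14]. Its proof begins with the standard construction of zero dynamics [18].

*Lemma 4:* There are an integer $\sigma\ge K(\bar d+d)-J$, a ball $\Lambda\subset\mathbb R^\sigma$ centered at $0$, and a smooth map $\xi=(\xi_1,\dots,\xi_K):\Lambda\to M$ with the following properties.

1. The map $\theta\circ\xi$ has rank $\sigma$ at $0$.
2. For all $\lambda_1,\dots,\lambda_K\in\Lambda$, the point $(\xi_1(\lambda_1),\dots,\xi_K(\lambda_K))$ lies in $M$, and $m$ has the same value at all these points.

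*Proof:* Consider any smooth system $\dot X=\Psi+\sum_l\tilde v_lG_l$ on a manifold, and a smooth scalar output $y$. We claim that, after passing to a nonempty open subset and fixing at most one input by feedback, $y(t)$ is determined by the initial state.

Suppose first that some $L_{G_l}L_\Psi^jy$ is not identically zero, and take the least such $j$. On the open set where it is nonzero, solve
$$L_\Psi^{j+1}y+\sum_{l'}\tilde v_{l'}L_{G_{l'}}L_\Psi^jy=0$$
for $\tilde v_l$. Then $y^{(j+1)}=0$, and $y^{(a)}=L_\Psi^ay$ for $a\le j$, which proves the claim in this case.

Otherwise, $y^{(a)}=L_\Psi^ay$ for all $a$. Take the least $j$ for which $\mathrm dy,\dots,\mathrm dL_\Psi^jy$ are linearly dependent at every point. Near a point where the first $j$ of them are independent, $L_\Psi^jy$ is a smooth function of $y,\dots,L_\Psi^{j-1}y$. Thus $y$ solves a smooth autonomous differential equation, or is constant if $j=0$. This proves the claim.

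Apply the claim on $M$ to $m_1,\dots,m_J$ in turn. Trajectories of each new system are trajectories of the preceding one. We obtain a nonempty open set $M'\subset M$ and a smooth feedback
$$v=\phi(X)+\Gamma(X)\tilde v,\qquad \tilde v\in\mathbb R^{\sigma_0},\quad\sigma_0\ge K(\bar d+d)-J,$$
under which $m(t)$ does not depend on $\tilde v$ while the state remains in $M'$. The matrix $\Gamma$ is injective because $\tilde v$ consists of components of $v$.

Fix a solution $\bar X:[0,T_0]\to M'$ with $\tilde v=0$, let $\bar m(t)$ be its signals, and linearize along it. Let $\mathcal W(t)$ be the space of variations $\delta\theta(t)$ produced from $\delta X(0)=0$ by bounded measurable $\delta\tilde v$. Choose $T\in(0,T_0)$ at which $\sigma=\dim\mathcal W(T)$ is largest, and choose inputs $\tilde v^1,\dots,\tilde v^\sigma$ whose responses form a basis of $\mathcal W(T)$. These responses remain independent near $T$, so they span $\mathcal W(t)$ there. Hence $\mathcal W(t)\to\mathcal W(T)$ as $t\to T$.

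By (9), a step input of value $b$ applied at time $T$ gives
$$\delta\theta(t)=\frac{(t-T)^{r+1}}{(r+1)!}\big[\Gamma(\bar X(T))b+o(1)\big]\in\mathcal W(t),\qquad t\downarrow T.$$
Thus $\mathcal W(T)$ contains the range of $\Gamma(\bar X(T))$, and $\sigma\ge\sigma_0$.

For small $\lambda\in\mathbb R^\sigma$, let $X(t;\lambda)$ be the solution from $\bar X(0)$ with input $\tilde v=[\tilde v^1\cdots\tilde v^\sigma]\lambda$. Let $v(t;\lambda)$ be the resulting input of (10), and set $\xi(\lambda)=X(T;\lambda)$. Property 1 holds by construction.

All these solutions have the signals $\bar m(t)$. Define
$$Y(t)=\big(X_1(t;\lambda_1),\dots,X_K(t;\lambda_K)\big).$$
Induction on $j$ in (11) gives $m(Y(t))=\bar m(t)$. Hence $Y$ solves (10) from $\bar X(0)$ with the input $(v_\kappa(t;\lambda_\kappa))_\kappa$. If $\Lambda$ is small, this input is uniformly close to $v(t;0)$, so the system restricted to $M$ has a solution for it on $[0,T]$. By uniqueness, that solution is $Y$. Taking $t=T$ proves property 2. ∎

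*3) The Bound:* We can now count the crossing signals.

*Theorem 1:* Let a regular protocol be exact on $\mathcal Q_{r,\varepsilon}$ for some $r\ge1$ and $\varepsilon\in(0,1)$. For every partition of the agents into $K\ge2$ nonempty groups, the number of crossing signals satisfies
$$J\ge(K-1)\frac{d(d+1)}2+Kd. \tag{12}$$
In particular, at least $d(d+5)/2$ signals cross every cut, counting both directions.

*Proof:* Let $\Pi\subset M$ be the product set in Lemma 4. Write $A_\kappa(\lambda)$ and $\alpha_\kappa(\lambda)$ for the data at $\xi_\kappa(\lambda)$. Let $\mathcal U_\kappa$ be the range of the derivative of $A_\kappa(\lambda)$ at $0$, which is a space of symmetric matrices. The proof has three steps.

In *Step 1*, we show that $\sigma\le\sum_\kappa\dim\mathcal U_\kappa$. The identities (8) hold on $\Pi$, where $\hat p_\kappa$ and $Q_\kappa$ depend only on $\lambda_\kappa$. Since $K\ge2$ and the $\lambda_\kappa$ vary independently, $p^\star$ and every $Q_\kappa$ are constant on $\Pi$. Thus $\alpha_\kappa(\lambda)=Q_\kappa-A_\kappa(\lambda)p^\star$ is a fixed affine function of $A_\kappa(\lambda)$. Property 1 of Lemma 4 now gives the inequality.

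In *Step 2*, we show that the entries of $S^{-1}$ are *separable* on $\Pi$, meaning that they are finite sums of products of smooth functions of the individual $\lambda_\kappa$. Let $\mathcal P$ be the algebra of functions on $\Omega$ generated by all $\psi(X_\kappa,m(X))$, with $\psi$ smooth and $\kappa$ arbitrary. By (11) and induction on $j$, every first partial derivative of $m_j(X)$ lies in $\mathcal P$. Hence $\mathcal P$ is closed under partial differentiation. It contains the components of $\Phi$ and $\hat p_1$, so it contains all partial derivatives of $L_\Phi^r\hat p_1$.

The identity $\hat p_1=p^\star$ holds on $M$, and it may be differentiated along the tangent fields given by $\Phi$ and the columns of $B$. Moreover, $L_\Phi^rp^\star$ equals $(\partial p^\star/\partial\theta)\theta^{(r)}$ plus terms that do not contain $\theta^{(r)}$. By (7),
$$\frac{\partial}{\partial\alpha_1^{(r)}}L_\Phi^r\hat p_1=\frac{\partial p^\star}{\partial\alpha_1}=-S^{-1}\qquad\text{on }M. \tag{13}$$
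Since $m$ is constant on $\Pi$, every member of $\mathcal P$ is separable there. This completes Step 2.

In *Step 3*, we show that the spaces $\mathcal U_\kappa$ are mutually orthogonal. The entries of $S=\sum_\kappa A_\kappa(\lambda_\kappa)$ are separable, and so are those of $S^{-1}$. Therefore both $\det S$ and $1/\det S$ are separable.

Take $\kappa\ne\kappa'$, $U\in\mathcal U_\kappa$, and $V\in\mathcal U_{\kappa'}$. Move $\lambda_\kappa$ and $\lambda_{\kappa'}$ along lines through $0$, with parameters $s$ and $t$, so that $\partial_sS=U$ and $\partial_tS=V$ at the origin. Keep the other parameters at $0$. Since $\partial_s\partial_tS=0$, Lemma 2 gives
$$0=\partial_s\partial_t\log\det S\,\big|_{(0,0)}=-\operatorname{tr}\big(S_0^{-1}US_0^{-1}V\big),$$
where $S_0\succ0$ is the value of $S$ at $\xi(0)$. This trace is an inner product on the symmetric matrices. The spaces $\mathcal U_\kappa$ are orthogonal for it, so $\sum_\kappa\dim\mathcal U_\kappa\le\bar d$.

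Combining the steps gives $K(\bar d+d)-J\le\sigma\le\bar d$, which is (12). ∎

*Remark 2:* All test instances have the same measured data at $t=0$. Theorem 1 therefore also covers initializations that depend on the initial data. It does not cover sliding modes of any order, unbounded gains, or problems in which the Hessians are constant or follow a known model.

### B. Smooth Distributed Time-Varying Resource Allocation Algorithm

By Assumption 2, each $\nabla f_i(\cdot,t)$ is a diffeomorphism of $\mathbb R^d$. Define the excess supply of agent $i$ at price $p$ by
$$a_i(p,t)=[\nabla f_i(\cdot,t)]^{-1}(p)-c_i(t),$$
and set
$$p_i=\nabla f_i(q_i,t),\qquad A_i=\partial_pa_i(p_i,t),\qquad E=\sum_ia_i(p_i,t). \tag{14}$$
Thus $A_i=[\nabla^2f_i(q_i,t)]^{-1}$ and $E=\sum_i(q_i-c_i)$. By the inverse function theorem, the partial derivatives of $a_i$ at $(p_i,t)$ up to order $r$ are smooth functions of $(q_i,w_i)$. No agent has to evaluate the inverse map itself.

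By (3), the prices must be driven to agreement and $E$ to zero. A linear filter can relay a signal with vanishing error if it is given one more derivative than it passes on. For nonquadratic costs, this creates a circular requirement: derivatives of the price are computed from derivatives of the excess supplies, which depend on those same derivatives of the price. The next lemma breaks the circle. It shows that the upper half of the price derivatives enters linearly, and only through $A_i$ and its time derivatives. It is a form of Hurwitz's formula from differential algebra; see [19].

Fix any $\beta>0$ and write $\mathsf D=\mathrm d/\mathrm dt+\beta$.

*Lemma 5:* Let $k\ge2L+1$, let $a(p,t)$ be $C^{k+1}$, and let $p(t)$ be $C^k$. With $A(t)=\partial_pa(p(t),t)$,
$$\mathsf D^k[a(p(t),t)]=\sum_{j=0}^L\binom kjA^{(j)}\,\mathsf D^{k-j}p+R. \tag{15}$$
Here $R$ is a polynomial in $p,\mathsf Dp,\dots,\mathsf D^{k-L-1}p$ and the partial derivatives of $a$ at $(p,t)$ of order at most $k$.

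*Proof:* By the chain rule, the left-hand side is a polynomial in the variables $\mathsf D^lp$, $0\le l\le k$, and those partial derivatives. Its first variation in the direction $\zeta(t)$ is
$$\mathsf D^k(A\zeta)=\sum_{j=0}^k\binom kjA^{(j)}\mathsf D^{k-j}\zeta.$$
Hence its derivative with respect to $\mathsf D^{k-j}p$ is $\binom kjA^{(j)}$. For $j\le L$, this matrix depends only on $t$ and on $\mathsf D^lp$ with $l\le L<k-L$. The left-hand side is therefore affine in $(\mathsf D^{k-L}p,\dots,\mathsf D^kp)$ with the stated coefficients. Setting these variables to zero gives $R$. ∎

*1) Algorithm Design:* Choose agent 1 as a root. Choose a spanning tree directed away from it, in which agent $i$ has parent $\pi(i)$ and depth $\delta_i$. Choose also a spanning tree directed toward it, in which agent $i$ has depth $\eta_i$ and hears from its set of children $\mathcal C_i$. Select integers
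$$L\ge\max_i(\delta_i+\eta_i)-1,\qquad k=2L+n,\qquad k_i=k-\delta_i,\qquad r=3L+n. \tag{16}$$
Then $L\ge1$, $\delta_i\le L$, $\eta_i\le L$, and $k_i\ge n$. Let $R_i$ be the remainder in (15) for $a_i$ and $p_i$.

Agent $i$ places $k_i-n$ integrators in front of (1), so that its new input is $q_i^{(k_i)}$. The quantities $\mathsf D^lp_i$ with $l<k_i$ are then functions of its state and measurement. The new input enters $\mathsf D^{k_i}p_i$ affinely, with the invertible coefficient $\nabla^2f_i$. The agent can therefore assign $\mathsf D^{k_i}p_i$ by smooth feedback, as in centralized designs [4], [20].

*Price distribution.* Each agent $i\ne1$ receives $\mathsf D^{k_i}p_{\pi(i)}$ from its parent and imposes
$$\mathsf D^{k_i}p_i=\mathsf D^{k_i}p_{\pi(i)}. \tag{17}$$
The parent knows this vector because $k_i=k_{\pi(i)}-1$, and all its children receive the same vector.

*Aggregation.* The following filter is run twice, once with $(y_i,\ell)=(A_i,L)$ and once with $(y_i,\ell)=(R_i,0)$. Each agent $i\ne1$ keeps a state $z_i$ and sends $s_i$ toward the root:
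$$\mathsf Dz_i=\sum_{j\in\mathcal C_i}s_j,\qquad s_i=\mathsf D^{\ell+\eta_i-1}y_i+z_i. \tag{18}$$
The root forms
$$\mathsf D^\ell z_1=\sum_{j\in\mathcal C_1}s_j,\qquad\hat y=y_1+z_1, \tag{19}$$
where the first equation is an assignment if $\ell=0$. All matrix-valued states are symmetric. The two outputs are denoted by $\hat A$ and $\hat R$.

These signals can be computed locally. Since $\eta_i-1\le L-\delta_i$, the expression $\mathsf D^{L+\eta_i-1}A_i$ involves derivatives of $p_i$ of order at most $2L-\delta_i\le k_i-1$. By Lemma 5, $\mathsf D^{\eta_i-1}R_i$ involves orders at most $(k-L-1)+(\eta_i-1)\le k_i-1$. Only partial derivatives of $a_i$ of order below $r$ occur. The root knows $\hat A,\dots,\hat A^{(L)}$ from (19), so it can compute
$$\hat b=\hat R+\sum_{j=1}^L\binom kj\hat A^{(j)}\mathsf D^{k-j}p_1. \tag{20}$$

*Root law.* If the filters had no transients, (15) would give $\mathsf D^kE=\hat A\,\mathsf D^kp_1+\hat b$. This suggests setting $\mathsf D^kp_1=-\hat A^{-1}\hat b$. During the transients, however, $\hat A$ may be singular. A scalar supervisor $\tau$ therefore switches this law off when it becomes too large, lets the price decay, and restarts it with a higher threshold.

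Take smooth functions with values in $[0,1]$ as follows.

- $\varphi=1$ on $(-\infty,1]$, and $\varphi=0$ on $[2,\infty]$.
- $\gamma$ is 1-periodic, with $\gamma=0$ on $[0,\frac14]$ and $\gamma=1$ on $[\frac12,\frac34]$.
- $\chi_0$ and $\chi_1$ are 1-periodic and supported, modulo 1, in $(0,\frac14)$ and $(\frac12,\frac34)$, respectively. They equal 1 on closed subintervals $\mathcal I_0$ and $\mathcal I_1$ of positive length.

Let
$$P=(p_1,\mathsf Dp_1,\dots,\mathsf D^{k-1}p_1),\qquad \rho=1+\tau^2,\qquad \nu=\|\hat b\|^2+\|\hat A^{-1}\|_F^2 .$$
The root imposes
$$\mathsf D^kp_1=\omega:=-\gamma(\tau)\,\varphi\Big(\frac\nu{3\rho}\Big)\hat A^{-1}\hat b, \tag{21}$$
$$\dot\tau=\chi_0(\tau)\varphi(\|P\|^2)+\chi_1(\tau)\Big[1-\varphi\Big(\frac\nu\rho\Big)\Big]+\big[1-\chi_0(\tau)-\chi_1(\tau)\big]\rho. \tag{22}$$
If $\hat A$ is singular, set $\nu=\infty$ and $\omega=0$. Both cutoffs involving $\nu$ vanish near such points, so (21) and (22) are smooth everywhere. Note that
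$$\dot\tau\ge0,\qquad\|\omega\|\le\min\{\nu/2,\,3\rho\}. \tag{23}$$
Thus (17)–(22) define a smooth one-hop protocol.

*2) Convergence Analysis:* We need two bounds on the excess supplies.

*Lemma 6:* Under Assumptions 2 and 3, the following statements hold uniformly in $t$.

1. For $p$ in a bounded set, the partial derivatives of $a_i$ up to order $r$ are bounded, and $\partial_pa_i$ is uniformly positive definite.
2. If $\|\sum_ia_i(p+\epsilon_i,t)\|\le b$ and all $\|\epsilon_i\|\le b$, then $\|p\|$ is bounded in terms of $b$.

*Proof:* Strong convexity gives $\|a_i(p,t)+c_i\|\le(\|p\|+\|\nabla f_i(0,t)\|)/\underline m$. Statement 1 then follows from the assumptions and the inverse function theorem.

For statement 2, assume $p\ne0$ and let $x_i=a_i(p+\epsilon_i,t)+c_i$. Then $\|\sum_ix_i\|\le b'$ for a constant $b'$ determined by $b$. Put $y=(b'+1)p/(N\|p\|)$. There is a constant $G$, determined by $b$, that bounds all $\|\nabla f_i(y,t)-\epsilon_i\|$. Since $\nabla f_i(x_i,t)=p+\epsilon_i$, strong convexity gives
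$$p^\top(x_i-y)\ge\underline m\|x_i-y\|^2-G\|x_i-y\|\ge-G^2/(4\underline m).$$
The left-hand sides sum to at most $-\|p\|$. Hence $\|p\|\le NG^2/(4\underline m)$. ∎

*Theorem 2:* Suppose that Assumptions 1–3 hold with the parameters (16), and let $\beta>0$. From every initial state, the solution of (1) with (17)–(22) exists for all $t\ge0$ and is bounded. For every $\beta'\in(0,\beta)$, it satisfies
$$\|q_i(t)-q_i^\star(t)\|=O(e^{-\beta't})\qquad\forall i\in\mathcal V.$$

*Proof:* Fix an instance, a maximal solution, and $\beta'$. Constants may depend on these choices, but not on $t$. Call a function a *transient* if it equals $e^{-\beta t}$ times a polynomial. If $\mathsf D^ly$ is a transient, then so is $y$. The proof has four steps.

In *Step 1*, we show that
$$p_i-p_1,\qquad\hat A-\sum_iA_i,\qquad\hat R-\sum_iR_i\qquad\text{are transients.} \tag{24}$$
The first statement follows from (17) by induction on depth. In particular, every $p_i$ is $C^k$.

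For the others, let $Y_i$ be the sum of $y_j$ over agent $i$ and its descendants in the aggregation tree. We claim that $s_i-\mathsf D^{\ell+\eta_i-1}Y_i$ is a transient for $i\ne1$. If this holds for the children of $i$, then (18) shows that
$$\mathsf D\Big(z_i-\sum_{j\in\mathcal C_i}\mathsf D^{\ell+\eta_i-1}Y_j\Big)$$
is a transient. The expression in parentheses is then a transient too, and it equals $s_i-\mathsf D^{\ell+\eta_i-1}Y_i$. Induction from the leaves proves the claim, and (19) gives (24).

In *Step 2*, we derive three estimates. Let $W=(E,\mathsf DE,\dots,\mathsf D^{k-1}E)$. Then
$$\dot P=\mathcal AP+\mathcal B\omega,\qquad\dot W=\mathcal AW+\mathcal B\,\mathsf D^kE, \tag{25}$$
where $\mathcal A$ and $\mathcal B$ are constant and all eigenvalues of $\mathcal A$ equal $-\beta$. For all $\varrho,b>0$, there are constants $C_\varrho$, $T_\varrho$, and $C_b'$ with the following properties.

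(a) If $\|P(t)\|\le\varrho$, then $W(t)$ and all closed-loop states other than $\tau$ have norm at most $C_\varrho$.

(b) If $\|W(t)\|\le b$, then $\|P(t)\|\le C'_b$.

(c) If $\|P(t)\|\le\varrho$ and $t\ge T_\varrho$, then $\nu\le C_\varrho$ and $\|\mathsf D^kE-\hat A\omega-\hat b\|\le C_\varrho e^{-\beta't}$.

To prove (a), note that by (24) all derivatives of all $p_i$ of order below $k$ are bounded. The states $q_i^{(l)}$ are derivatives of $a_i(p_i,t)+c_i$. By Step 1, the filter states differ by transients from combinations of derivatives of the $A_j$ and $R_j$ that involve only price derivatives of order below $k$. Statement 1 of Lemma 6 bounds all of these, and also $W$.

For (b), statement 2 of Lemma 6 and (24) bound $p_1$. For $1\le l<k$, the vector $\mathsf D^lE$ equals $(\sum_iA_i)\mathsf D^lp_1$ plus terms that are bounded once $p_1,\dots,\mathsf D^{l-1}p_1$ are. The matrix $\sum_iA_i$ is uniformly positive definite, so induction on $l$ applies.

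For (c), $\hat b$ is bounded, and by (24) $\hat A$ is uniformly positive definite for large $t$. This bounds $\nu$, and hence $\omega$ by (23). From (15) and (20),
$$\begin{aligned}\mathsf D^kE-\hat A\omega-\hat b={}&\sum_{j=0}^L\binom kj\Big[\sum_iA_i^{(j)}\mathsf D^{k-j}(p_i-p_1)-\Big(\hat A-\sum_iA_i\Big)^{(j)}\mathsf D^{k-j}p_1\Big]\\&-\Big(\hat R-\sum_iR_i\Big).\end{aligned}$$
Every term is a transient multiplied by a bounded factor. This proves (c).

In *Step 3*, we show that the solution is global and bounded. On each integer translate of $\mathcal I_0$ we have $\dot\tau\le1$, so $\tau$ is bounded on bounded time intervals. By (23), (25), and (a), so is the whole state. The solution therefore exists for all $t\ge0$.

Suppose that $\tau\to\infty$. For a large integer $l$, let $t_l$ be the time at which $\tau=l+\frac12$; then $t_l\to\infty$. While $\tau$ crosses $l+\mathcal I_0$, we have $\dot\tau=\varphi(\|P\|^2)$, so $\|P\|^2<2$ at some moment of that crossing. From that moment until $\tau=l+\frac14$, we have $\omega=0$. While $\tau\in[l+\frac14,l+\frac12]$, we have $\|\omega\|\le3\rho=3\dot\tau$, so the integral of $\|\omega\|$ over this period is at most $\frac34$. By (25), $\|P(t_l)\|\le\varrho_0$ for a constant $\varrho_0$ independent of $l$. By (a), $\|W(t_l)\|\le C_{\varrho_0}$.

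Choose $b$ so that every solution of the second equation in (25) with initial norm at most $C_{\varrho_0}$ and input norm at most 1 satisfies $\|W\|\le b$. Put $\varrho=1+\max\{\varrho_0,C_b'\}$. Take $l$ so large that
$$t_l\ge T_\varrho,\qquad C_\varrho e^{-\beta't_l}\le1,\qquad l^2\ge C_\varrho.$$
Consider the maximal interval starting at $t_l$ on which $\|P\|<\varrho$ and $\tau<l+\frac34$. On this interval $\gamma(\tau)=1$, and (c) gives $\nu\le\rho$. Thus $\hat A\omega+\hat b=0$ and $\|\mathsf D^kE\|\le1$. It follows that $\|W\|\le b$, and by (b), $\|P\|\le\varrho-1$. Since $\nu\le\rho$, we also have $\dot\tau=0$ whenever $\tau\in l+\mathcal I_1$, so $\tau$ cannot cross that set. Neither defining inequality can fail. The interval is therefore unbounded, which contradicts $\tau\to\infty$.

Consequently, $\tau$ increases to a finite limit $\tau_\infty$. By (23), (25), and (a), $\omega$ and the whole state are bounded.

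In *Step 4*, we prove convergence. The functions $\tau,P,\hat A,\hat b$ are bounded and have bounded derivatives. For $\hat b$, this uses (24) and $r\ge k+1$. Hence $\dot\tau$ is uniformly continuous, and Barbalat's lemma [21] gives $\dot\tau\to0$. The three terms in (22) are nonnegative, so each tends to zero. From the third term, either $\chi_0(\tau_\infty)=1$ or $\chi_1(\tau_\infty)=1$.

In the first case, eventually $\omega=0$. Then $P\to0$ and the first term of (22) tends to 1, which is impossible. Thus $\chi_1(\tau_\infty)=1$, and the second term gives $\varphi(\nu/\rho)\to1$. Eventually $\gamma(\tau)=1$ and $\nu<2\rho$, so $\hat A\omega+\hat b=0$. By (c) and (25), $E=O(e^{-\beta't})$.

By (24), it follows that $\sum_ia_i(p_1,t)=O(e^{-\beta't})$, whereas $\sum_ia_i(p^\star,t)=0$. By Lemma 6, $p^\star$ is bounded, and $\sum_ia_i(\cdot,t)$ is strongly monotone, uniformly in $t$, on a ball containing $p_1$ and $p^\star$. Therefore $p_i-p^\star=O(e^{-\beta't})$ for all $i$. The identity $q_i-q_i^\star=a_i(p_i,t)-a_i(p^\star,t)$ completes the proof. ∎

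*Remark 3:* The design uses no bound on the costs or the initial state, and the Hessians need not be bounded above globally. Unlike the algorithms in [1], it needs a root, two fixed trees, and more than $n$ derivatives of the data. Measurement noise and communication delays are not analyzed here.

### C. Optimality of the Signal Count and the Derivative Order

Shortest-path trees allow $L=2\Delta-1$, and hence $r=n+6\Delta-3$.

*Corollary 1:* Suppose that Assumption 1 holds and $r\ge n+6\Delta-3$. Fix either of the classes $\mathcal F_r$ and $\mathcal Q_{r,\varepsilon}$, and consider the regular protocols that are exact on it.

1. The least total number $J_{\min}$ of signals satisfies
$$(N-1)\bar d+Nd\ \le\ J_{\min}\ \le\ (N-1)\bar d+2(N-1)d.$$
2. If some agent has all others as out-neighbors, then $J_{\min}=(N-1)\bar d+Nd$.
3. If $\mathcal G$ is a tree with bidirectional links, every link must carry at least $d(d+5)/2$ signals. One smooth protocol attains this number on all links simultaneously.

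*Proof:* The lower bounds follow from Theorem 1, applied to the partition into single agents or to the two sides of a link. In the algorithm, each of the $N-1$ nonroot agents sends $\bar d+d$ aggregation signals. Each agent with children in the distribution tree sends $d$ further signals. There are at most $N-1$ such agents, and only one if that tree is a star. If $\mathcal G$ is a tree, each link carries $\bar d+d$ signals in one direction and $d$ in the other. ∎

The next result shows that the derivative order is optimal within a factor of six among one-hop protocols.

*Proposition 1:* Suppose that Assumption 1 holds. Let a regular one-hop protocol be exact on $\mathcal Q_{r,\varepsilon}$, and let it use only those entries of $w_i$ that contain at most $r_0$ differentiations in time. Then $r_0\ge n+\Delta-1$, whatever the number of signals.

*Proof:* Apply Lemma 3 to the partition into single agents. Choose agents $j$ and $i$ such that the distance from $j$ to $i$ is $\Delta$. Here $q_i^\star=A_ip^\star+\alpha_i$, with the notation (6). As in (13),
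$$\frac{\partial}{\partial\alpha_j^{(r)}}L_\Phi^rq_i=-A_iS^{-1}\ne0\qquad\text{on }M.$$
Thus $L_\Phi^rq_i$ depends on $\theta_j^{(r)}$.

The functions $L_\Phi^lq_i$ with $l\le n-1$ are states of agent $i$. Since the protocol is one-hop, $L_\Phi^{n-1+l}q_i$ depends only on the variables of agents whose distance to $i$ is at most $l$. The data of agent $j$ therefore cannot appear before $l=\Delta$, and they then appear with time derivatives of order at most $r_0$. Each further Lie derivative raises this order by at most one. Hence $r\le r_0+r-(n-1+\Delta)$. ∎

*Remark 4:* The algorithms in [1] use $r_0=n$ time derivatives. By Proposition 1, no regular one-hop protocol with that information is exact unless the graph is complete.

### D. Application to Time-Varying Optimal Consensus

The same results hold for the problem studied in [4], where every agent must track the minimizer of $\sum_if_i(x,t)$.

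*Corollary 2:* Replace (2) by $q_i^\star(t)=\arg\min_x\sum_jf_j(x,t)$ for all $i$. Then Theorem 1 remains valid. Theorem 2 and Corollary 1 remain valid when the algorithm is run with $p_i=q_i$ and $a_i=\nabla f_i$.

*Proof:* For the lower bound, take
$$A_\kappa=H_{i_\kappa}+(|\mathcal V_\kappa|-1)I_d,\quad\alpha_\kappa=g_{i_\kappa},\quad\hat p_\kappa=q_{i_\kappa},\quad Q_\kappa=A_\kappa\hat p_\kappa+\alpha_\kappa.$$
The minimizer is given by (7), and (8) holds at the optimum. The rest of the proof is unchanged.

For the algorithm, the minimizer $p^\star$ solves $\sum_ia_i(p^\star,t)=0$, and $q_i-q_i^\star=p_i-p^\star$. It therefore suffices to verify Lemma 6. Statement 1 is immediate. Statement 2 follows by summing the inequalities
$$p^\top[\nabla f_i(p+\epsilon_i,t)-\nabla f_i(\epsilon_i,t)]\ge\underline m\|p\|^2$$
and using the boundedness of $\nabla f_i(\epsilon_i,t)$. ∎

## V. Illustrative Examples

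### A. Two Scalar Agents

Let $N=2$ and $n=d=1$, so that $L=1$ and $k=3$. Agent 1 sends $\mathsf D^2p_1$. Agent 2 imposes $\mathsf D^2p_2=\mathsf D^2p_1$ and returns, up to transients, the two numbers
$$\mathsf DA_2,\qquad R_2=\mathsf D^3[a_2(p_2,t)]-A_2\mathsf D^3p_2-3\dot A_2\mathsf D^2p_2.$$
The second and third derivatives of $p_2$ cancel in $R_2$. Three signals thus suffice on $\mathcal F_4$. By Theorem 1, no regular protocol with two signals is exact even on $\mathcal Q_{r,\varepsilon}$. The signum algorithm of [1] uses two.

### B. Ten Agents on a Ring

The example in [1, Sec. V-A] has $N=10$, $d=2$, $n=4$, and $\Delta=5$. The signum algorithm needs 20 signals. A regular protocol that is exact on $\mathcal Q_{r,\varepsilon}$ needs at least 47, and if it is one-hop it must measure at least eight time derivatives. With shortest-path trees, the algorithm of Section IV-B uses 61 signals.

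### C. Nonquadratic Cost Functions

The gradients $\nabla f_i=(0.5\sin t+i)q^3+q+i\cos t$ were tested numerically in [1, Sec. V-C], outside the scope of the theory there. They satisfy Assumption 2 with $\underline m=1$, and Assumption 3 for every $r$. Theorem 2 therefore gives global exponential tracking for these costs with the present algorithm, for any resources that satisfy Assumption 3.

## VI. Conclusion

For freely varying quadratic costs, exact tracking by a regular protocol with bounded states requires $d(d+5)/2$ real signals across every cut. Given enough derivatives of the data, a smooth algorithm attains this number on trees, even for nonquadratic strongly convex costs. Within this class of protocols, the signum coupling of [1] can be removed only by sending messages as large as the Hessians that it was designed to avoid. It remains open whether the lower bound holds for continuous protocols that are not piecewise smooth, and what the exact total count is on general graphs.
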